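# Exact asymptotics for the probabilistic traveling salesman problem in high dimension and with random lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probabilistic traveling salesman problem (PTSP) asks for the visiting order of least expected length when each of $n$ points is present independently with probability $p$. We determine the optimum for uniform points in a $d$-dimensional cube, as first $n$ and then $d$ tends to infinity. Its ratio to the cost of re-optimization converges, uniformly in $p$, to the value $\rho(p)$ of an explicit convex program. This value is 1 at $p=1$ and tends to $\sqrt2$ as $p\to0$. In the same limit we find the local shape of every optimal a priori tour, and the exact loss from using the shortest deterministic tour instead. In every fixed dimension we show that the normalized PTSP constant tends, as $p\to0$, to the constant of the best sorting heuristic. In the plane this limit is at least $8/(3\pi)\approx0.8488$, against the known upper bound $0.9212$. Finally, for independent uniform edge lengths and fixed $0<p<1$, we give an asymptotically exact formula for the optimum and a greedy heuristic that attains it.

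**Keywords:** Probabilistic traveling salesman problem; A priori optimization; Probabilistic analysis; High dimension; Heuristics

## 1. Introduction

A salesman has $n$ potential customers, each of whom independently needs a visit with probability $p$. He chooses a cyclic order $\tau$ in advance. Once the set $S$ of present customers is known, he follows $\tau$, skips the others, and travels a distance $L_\tau(S)$. With $q=1-p$, Jaillet's PTSP [10] is to find an order $\tau_p$ minimizing
$$E[L_\tau]=\sum_S p^{|S|}q^{\,n-|S|}L_\tau(S).$$

Bertsimas and Howell [3] studied this problem on random Euclidean points and with independent random lengths. Three questions run through their paper:

- How much does a fixed order lose against re-optimizing for every $S$?
- What does a good a priori tour look like, and can the shortest deterministic tour serve as one?
- How good are the sorting and nearest neighbor heuristics?

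Each question requires the value of the optimum. In its absence, heuristics have been compared with the cost of re-optimization.

Our main result gives the optimum in high dimension. Let $b=(b_0,b_1,\dots)$ be a real square-summable sequence, with $b_l=0$ for $l<0$, and let $\|\cdot\|$ be the $\ell^2$ norm. For $k\ge1$ put
$$w_k=pq^{k-1},\qquad (T_kb)_l=b_l+b_{l-1}+\dots+b_{l-k+1}.$$
For $0<p\le1$ define
$$F_p(b)=\sum_{k\ge1}w_k\|T_kb\|,\qquad \rho(p)=\min\{F_p(b):b_0=1\}. \tag{1}$$

We prove that for uniform points in a $d$-dimensional cube, as $n\to\infty$ and then $d\to\infty$, **the optimal a priori tour costs $\rho(p)$ times as much as re-optimization**. The minimizer in (1) describes the tour itself. In the limit its steps are moving averages of orthonormal vectors, with coefficients $b_l$.

Section 2 reviews earlier work, and Section 3 collects properties of the PTSP constant and of $\rho$. In Section 4 we find the finite shapes into which a high-dimensional random sample can be almost completely partitioned. Section 5 deduces the value and the structure of optimal tours. Section 6 treats sorting heuristics in fixed dimension, including the plane, and Section 7 treats independent random lengths. Section 8 lists what remains undetermined.

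## 2. Review of previous results

The letter $E$ denotes expectation over the present set. Bold $\mathbf E$ and $\mathbf P$ refer to the random data and to any auxiliary randomness. Throughout, $d\ge2$.

*The expected length of a tour*

**Result 1** (Jaillet [10]). If $\tau=(x_1,\dots,x_n)$, with indices modulo $n$ and edge lengths $c(\cdot,\cdot)$, then
$$E[L_\tau]=p\sum_{k=1}^{n-1}w_k\sum_{i=1}^n c(x_{i-k},x_i). \tag{2}$$

*The random Euclidean model*

**Result 2** (Jaillet [10,11]; Beardwood, Halton and Hammersley [2] for $p=1$). For $n$ independent uniform points in $[0,1]^d$, the ratio $E[L_{\tau_p}]/(np)^{1-1/d}$ converges almost surely to a constant $\gamma_d(p)$.

The ratio is bounded, by Lemma 1 below, so its mean has the same limit. Re-optimization costs asymptotically $\beta_d(np)^{1-1/d}$, where $\beta_d=\gamma_d(1)$. The price of a fixed order is therefore $\gamma_d(p)/\beta_d$.

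In the plane the known bounds are
$$\beta_2\le\gamma_2(p)\le\min\{0.9212,\ \beta_2/\sqrt p\}. \tag{3}$$
See [3,7]. The number $0.9212$ comes from visiting the square strip by strip; the figure $0.9204$ quoted in [3] was corrected in [17]. Numerically $\beta_2\approx0.7124$, and rigorous bounds are discussed in [8].

Bertsimas, Jaillet and Odoni [4] conjectured equality on the left of (3). Simulations by Bowler, Fink and Ball [7] instead gave the fit $0.872-0.105p$. The space-filling curve heuristic [1] has constant approximately $0.956$ for every $p$ [3]. Constant-factor approximations are known in all metric spaces [6,16], but they do not identify $\gamma_d(p)$.

Let $\omega_d$ be the volume of the unit ball, and let $r_d=\omega_d^{-1/d}\sim\sqrt{d/(2\pi e)}$ be the radius of the ball of volume 1.

**Result 3** (Rhee [15], proving a conjecture of [5]). As $d\to\infty$, $\beta_d/r_d\to1$.

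This is the closest predecessor of our main theorem, and is its case $p=1$. For $p<1$, formula (2) involves distances at every lag $k$, and these cannot all be minimized together.

*The random length model*

**Result 4** (Bertsimas and Howell [3]). With independent lengths uniform on $(0,1)$ and fixed $0<p<1$, the nearest neighbor tour has $\mathbf E\,E[L_\tau]\sim pqn/2$. The mean cost of re-optimization stays bounded.

*Two tools*

The first tool is the fractional form of the Frankl–Rödl–Pippenger theorem.

**Result 5** (Kahn [12]). For every $s\ge2$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Give nonnegative weights, of total $W$, to the $s$-element subsets of a finite set. Suppose that the subsets containing any one element have total weight at most 1, and that those containing any two elements have total weight less than $\eta$. Then there are at least $(1-\varepsilon)W$ pairwise disjoint subsets of positive weight.

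**Result 6.** Let $\mu_d$ be the mean distance between two independent uniform points in a ball of volume 1. Every bounded measurable $A\subset\mathbb R^d$ satisfies
$$\int_A\int_A|x-y|\,dx\,dy\ge\mu_d\,|A|^{2+1/d}.$$

This follows from the Riesz rearrangement inequality [13, Theorem 3.7], applied to the kernels $\mathbf 1\{|x-y|<r\}$ and integrated over $r$. The classical planar value is $\mu_2=128/(45\pi^{3/2})$.

## 3. Functional properties

### 3.1. The PTSP constant

**Lemma 1.** *(a) For each $\nu>0$, the unit cube has an ordered partition into subcubes with the following property. If a random set of mean size at most $\nu$ is toured subcube by subcube, the mean length is at most $2\sqrt d\,\nu^{1-1/d}+C_d$, where $C_d$ depends only on $d$.*

*(b) Split the customers into ordered blocks, and give each block an anchor in $\mathbb R^d$. The loop of a block goes from its anchor through its present customers and back. Concatenate the blocks along any tour of the anchors. Then $L_\tau(S)$ is at most the length of that tour plus the lengths of the loops.*

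**Proof.** For (a), let $m=\lceil\nu^{1/d}\rceil$ and number the $m^d$ subcubes so that successive ones share a face. Points in subcubes $i\le j$ are within $(j-i+\sqrt d)/m$ of each other. A set of $k$ points therefore costs at most $k\sqrt d/m+m^{d-1}+\sqrt d$. Taking means gives the bound, since $\sqrt d>1$. Part (b) is the triangle inequality. □

**Proposition 2.** *The function $\gamma_d(p)$ is nonincreasing, and $p^{1-1/d}\gamma_d(p)$ is nondecreasing. The limit $\gamma_d(0):=\lim_{p\to0}\gamma_d(p)$ satisfies*
$$\gamma_d(0)\le d^{1/d}\left[\Big(\sqrt2+\frac2{\sqrt d}\Big)r_d+\frac2{\sqrt d}\right]. \tag{4}$$

**Proof.** Presence with probability $\sigma p$ can be generated by marking each point with probability $\sigma$ and then keeping each marked point with probability $p$. Any a priori tour induces one on the marked points. These are independent and uniform, and their number is asymptotic to $\sigma n$. Hence $\gamma_d(\sigma p)\ge\gamma_d(p)$. The second assertion holds because adding a point to $S$ cannot decrease $L_\tau(S)$.

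For (4) we use random anchors, as in the sampling algorithm of [16]. Draw $k=\lceil np/d\rceil$ independent uniform anchors, assign each customer to the nearest one, and order each block at random.

Suppose a block has $j\ge1$ present points, at offsets $y_1,\dots,y_j$ from its anchor, and put $Q=\sum|y_i|^2$. Since $\sum_{i,l}|y_i-y_l|^2\le2jQ$, its loop has mean length
$$\frac2j\sum_i|y_i|+\frac1j\sum_{i,l}|y_i-y_l|\le2\sqrt Q+\sqrt{2jQ}.$$
Let $Z$ be the distance from a customer to its anchor. By Cauchy–Schwarz, all the loops together have mean length at most
$$(2\sqrt k+\sqrt{2np})\,(np\,\mathbf EZ^2)^{1/2}.$$

As $k\to\infty$, the variable $k(Z/r_d)^d$ tends in law to a standard exponential variable, and its tails are uniformly exponentially bounded. Thus $k^{2/d}\mathbf EZ^2\to\Gamma(1+2/d)\,r_d^2\le r_d^2$. Lemma 1 now bounds $\gamma_d(p)$ by the right side of (4), for every $p$. □

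### 3.2. The convex program

**Proposition 3.** *For $0<p\le1$, problem (1) has a unique minimizer $b^*$. Its value satisfies*
$$\sqrt2\,q+p\sqrt{1-q^2/2}\ \le\ \rho(p)\ \le\ \sum_{k\ge1}w_k\sqrt{2q+kp^2}\ \le\ \sqrt{2-p}. \tag{5}$$
*The numbers $\ell_k=\ell_k(p):=\|T_kb^*\|$ satisfy*
$$\ell_k^2=\frac{\rho(p)}{2\pi}\int_0^{2\pi}\frac{1-\cos k\theta}{\sum_{j\ge1}(w_j/\ell_j)(1-\cos j\theta)}\,d\theta. \tag{6}$$

**Proof.** The function $F_p$ is a norm, and $p\|b\|\le F_p(b)\le\|b\|/p$. By weak compactness it attains its minimum on the closed hyperplane $b_0=1$. The minimizer is unique because the first term, $p\|b\|$, is strictly convex on that hyperplane.

For $b=(1,-q,0,\dots)$ we have $\|T_kb\|^2=1+(k-1)p^2+q^2=2q+kp^2$. This and Jensen's inequality give the upper bounds in (5).

For the lower bound, let $b_0=1$ and $h_l=b_0+\dots+b_l$. The coordinates $0,\dots,k$ of $T_kb$ are $1,h_1,\dots,h_{k-1},h_k-1$. Put $\alpha_1=\sqrt{1-q^2/2}$, and $\alpha_k=1/\sqrt2$ for $k\ge2$. Then
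$$\|T_kb\|\ge\alpha_k+\frac{1-q^2}{\sqrt2}\sum_{l=1}^{k-1}q^{k-l-1}h_l-\frac q{\sqrt2}(h_k-1),$$
because the right side is the inner product of $T_kb$ with a vector of norm at most 1. Multiply by $w_k$ and sum. The series converge absolutely, and each $h_l$ cancels, since
$$(1-q^2)\sum_{k>l}w_kq^{k-l-1}=qw_l.$$
What remains is the left side of (5).

For (6), put
$$B=\sum_l b_l^*e^{il\theta},\qquad G_k=\sum_{0\le j<k}e^{ij\theta},\qquad \psi=\sum_k\frac{w_k}{\ell_k}|G_k|^2.$$
The function $\psi$ is bounded above and away from zero. By Parseval's identity, $\ell_k^2$ is the mean of $|G_kB|^2$. The derivative $\partial F_p/\partial b_l$ at $b^*$ is the $l$-th Fourier coefficient of $\psi B$, and it vanishes for $l\ge1$.

It follows that $\psi B\bar B$ has no positive frequencies. Being real, it is constant, and its mean is $\sum w_k\ell_k=\rho(p)$. Substituting $|B|^2=\rho(p)/\psi$ gives (6). □

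By (5), $\rho(p)>1$ for $p<1$, and $\rho(p)=1+(\sqrt2-1)q+O(q^2)$ near $p=1$. Also $\rho(p)\to\sqrt2$ as $p\to0$, so we set $\rho(0)=\sqrt2$. At $p=1$ the minimizer is $(1,0,0,\dots)$, and $\ell_k(1)=\sqrt k$.

The trial sequence $(1,-q,0,\dots)$ is the moving average that underlies exponential smoothing [14]. In routing terms, it places each new customer one unit from the salesman's expected position.

## 4. Shapes in a high-dimensional sample

In Sections 4 and 5, the *sample* consists of $n$ independent uniform points in a cube of volume $n$. At this scale,
$$\frac{\mathbf E\,E[L_{\tau_p}]}{np}\to p^{-1/d}\gamma_d(p)\qquad(n\to\infty). \tag{7}$$
Each point has density $1/n$. We will repeatedly use the following consequence: if a nonnegative function is summed over sequences of distinct sample points, the mean of the sum is at most the integral of the function over the corresponding power of the cube.

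For points $y_0,\dots,y_m$ of a Hilbert space, let $v(y_0,\dots,y_m)$ be $m!$ times the $m$-dimensional volume of their simplex. This is the square root of the Gram determinant of the vectors $y_i-y_{i-1}$. It is also the product, over $i\ge1$, of the distances from $y_i$ to the affine hull of $y_0,\dots,y_{i-1}$.

**Lemma 4.** *Fix $m\ge1$, $M\ge1$ and $0<\eta<1$. Count the sequences $x_0,\dots,x_m$ of distinct sample points for which*
$$|x_i-x_{i-1}|\le Mr_d\quad(1\le i\le m),\qquad v(x_0,\dots,x_m)\le\eta\, r_d^m.$$
*The mean count, divided by $n$, tends to 0 as $d\to\infty$, uniformly in $n$.*

**Proof.** Integration over $x_0$ contributes $n$. Given $x_0,\dots,x_{i-1}$, split $x_i-x_{i-1}$ into a part in the span of the earlier steps and an orthogonal part of length $t_ir_d$. The first part ranges over a set of volume at most $(2Mr_d)^{i-1}$. Using polar coordinates for the second, the volume element is at most
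$$(2M)^{i-1}\,d\,\frac{\omega_{d-i+1}}{\omega_d}\,t_i^{d-i}\,dt_i.$$
The coefficient is bounded by a polynomial in $d$, since $\omega_{j-1}/\omega_j\le j$.

On the domain of integration, $t_i\le M$ and $\prod t_i\le\eta$. Hence $\prod t_i^{d-i}\le\eta^{d-m}M^{m^2}$, and the integral is exponentially small in $d$. □

So a shape with a face of $v<1$ has few disjoint close copies in the sample. The next theorem shows that there is no other obstruction.

**Theorem 5.** *Let $y_0,\dots,y_m\in\mathbb R^m$, with $m\ge1$, and suppose that every subfamily of at least two of them has $v\ge1$. Let $0<\varepsilon<1$. Call a sequence $x_0,\dots,x_m$ a copy if*
$$1-\varepsilon\le\frac{|x_i-x_j|}{r_d\,|y_i-y_j|}\le1+\varepsilon\qquad(i\ne j). \tag{8}$$
*For all large $d$ and all $n\ge n_0(d)$, the sample contains disjoint copies that leave on average at most $\varepsilon n$ points uncovered.*

**Proof.** By dilating the shape slightly and reducing $\varepsilon$, we may assume that $v_I:=v(y_i:i\in I)>1$ for every index set $I$ with $|I|\ge2$.

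*Step 1: weights.* We use a typical set, in the sense of information theory. Let $G$ be a $d\times m$ matrix of independent centered Gaussian entries of variance $1/(2\pi e)$.

For $|I|\ge2$ and $j\in I$, let $\phi_I((x_i)_{i\in I})$ be the joint density of the vectors $Gy_i-Gy_j$, $i\in I\setminus\{j\}$, evaluated at the differences $x_i-x_j$. A change of $j$ is a volume-preserving change of variables, so $\phi_I$ does not depend on $j$.

The $d$ rows of this family of vectors are independent Gaussian vectors, each of differential entropy $\ln v_I>0$. At $x_i=Gy_i$, the law of large numbers therefore gives
$$-\frac1d\ln\phi_I\to\ln v_I,\qquad \frac{|x_i-x_j|}{r_d}\to|y_i-y_j|$$
in probability.

Fix $0<\alpha<\min_I\ln v_I$ and put $\delta=e^{-\alpha d}$. Let $\mathcal T$ be the translation-invariant set of sequences that satisfy (8) and have $\phi_I\le\delta$ for all $|I|\ge2$. The probability $\pi_d$ that $(Gy_i)_i\in\mathcal T$ tends to 1.

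Define $W=\phi_{\{0,\dots,m\}}\mathbf 1_{\mathcal T}$. For any fixed values of the entries indexed by $I$,
$$\int W\prod_{i\notin I}dx_i\ \begin{cases}=\pi_d&\text{if }|I|=1,\\ \le\delta&\text{if }|I|\ge2.\end{cases} \tag{9}$$
In the second case the integral is at most $\phi_I$, and it is zero if $\phi_I>\delta$.

Give each sequence of distinct sample points the weight $W$. For fixed $d$, the sequences in $\mathcal T$ have bounded diameter, so the boundary of the cube is negligible. The mean total weight is therefore asymptotic to $\pi_dn$ as $n\to\infty$.

*Step 2: removing overloaded sequences.* Fix a sequence $A$ of $m+1$ distinct labels and condition on the positions of these points. Let $N'$ be the total weight of the sequences that share at least two points with $A$, including $A$ itself. Summing (9) over the possible patterns of overlap gives $\mathbf EN'\le C\delta$, where $C$ depends only on $m$.

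For $x\in A$, let $N_x$ be the total weight of the sequences that meet $A$ exactly in $x$. By (9), $\mathbf EN_x\le m+1$. Two terms of $N_x$ are independent unless their sequences share a second point. Conditioning on the first sequence and applying (9) to the other gives
$$\operatorname{Var}N_x\le(m+1)C\delta.$$

Put $D=(1+\varepsilon/3)(m+1)$. Call $A$ *regular* if $N'\le\sqrt\delta$ and $N_x+N'\le D$ for all $x\in A$. By the inequalities of Markov and Chebyshev, $A$ is regular with conditional probability $1-O(\sqrt\delta)$, uniformly in its positions and in $n$. Thus regular sequences carry all but a fraction $O(\sqrt\delta)$ of the mean total weight.

*Step 3: rounding.* Keep only the regular sequences, divide their weights by $D$, and add the weights of sequences with the same underlying set. Each point now has load at most 1, and each pair has load at most $\sqrt\delta$.

For large $d$, Result 5 applies with error $\varepsilon/3$. It gives disjoint copies that cover, on average, a fraction of the sample at least
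$$\frac{1-\varepsilon/3}{1+\varepsilon/3}\,\big(1-O(\sqrt\delta)\big)\big(\pi_d-o(1)\big),$$
where $o(1)$ refers to $n\to\infty$. This exceeds $1-\varepsilon$ when $d$, and then $n$, is large. □

## 5. The PTSP in high dimension

### 5.1. The upper bound

**Proposition 6.** *For $0<p\le1$, $\ \limsup_{d\to\infty}\gamma_d(p)/r_d\le\rho(p)$.*

**Proof.** Take $b$ with finite support and $b_0=1$. Let $u_1,\dots,u_m$ be orthonormal, and define
$$y_0=0,\qquad y_i-y_{i-1}=\sum_{j=1}^i b_{i-j}u_j\quad(1\le i\le m).$$
The $u_i$-coordinate of $y_i$ is 1, and that of every earlier point is 0. So $y_i$ is at distance at least 1 from the affine hull of any set of earlier points, and Theorem 5 applies. Moreover,
$$|y_i-y_{i-k}|\le\|T_kb\|\le\sqrt k\,\|b\|_1.$$

Make each copy a block, anchored at its first point. Make each uncovered point a block anchored at itself.

Two points at lag $k$ in a copy are successive present points with probability $pw_k$. The loop of a copy therefore has expected length at most
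$$(1+\varepsilon)\,r_d\big[\,mpF_p(b)+2\sqrt m\,\|b\|_1\big].$$
There are at most $n/m$ copies, and on average at most $n(1/m+\varepsilon)$ anchors. By Lemma 1 and (7), for large $d$,
$$\frac{p^{1-1/d}\gamma_d(p)}{r_d}\le(1+\varepsilon)\Big[pF_p(b)+\frac{2\|b\|_1}{\sqrt m}\Big]+\frac{2\sqrt d}{r_d}\Big(\frac1m+\varepsilon\Big)^{1-1/d}.$$

The ratio $\sqrt d/r_d$ is bounded. Let $d\to\infty$, then $\varepsilon\to0$ and $m\to\infty$. Finally let $b$ run through the truncations of $b^*$. □

### 5.2. The lower bound and its equality case

The proof takes a local limit of the tour and applies to it the innovation construction of prediction theory [9, Chapter XII]. Lemma 4 bounds the innovations from below. Averaging then turns an arbitrary tour into a feasible point of (1).

**Proposition 7.** *Fix $0<p\le1$, and let $d$ and $n$ tend to infinity along any sequence of pairs. For each pair let $\tau=(x_1,\dots,x_n)$ be any tour chosen as a function of the sample. Then*
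$$\liminf\frac{\mathbf E\,E[L_\tau]}{np\,r_d}\ge\rho(p).$$
*If this ratio converges to $\rho(p)$, then for every $k\ge1$,*
$$\mathbf E\,\frac1n\sum_{i=1}^n\left|\frac{|x_i-x_{i-k}|}{r_d}-\ell_k(p)\right|\to0. \tag{10}$$

**Proof.** *Step 1: a stationary limit.* Choose an index $J$ uniformly modulo $n$, independently of the sample, and put
$$e_i=\frac{x_{J+i}-x_{J+i-1}}{r_d}\quad(i\in\mathbb Z),\qquad D_k=|e_0+e_{-1}+\dots+e_{-k+1}|.$$
By (2), the ratio in the statement is $\sum_{k<n}w_k\mathbf ED_k$. Consider any subsequence along which it has a finite limit $\Lambda$.

The array $(\langle e_i,e_j\rangle)_{i,j\in\mathbb Z}$ is stationary under simultaneous shifts of $i$ and $j$. Since $\mathbf E|e_0|$ is bounded, the laws of these arrays are tight in the product topology. Pass to a further subsequence on which they converge.

The limit array is stationary and positive semidefinite, so it is the Gram array of vectors in a Hilbert space. Until the last paragraph of the proof, $e_i$ and $D_k$ refer to this limit. Fatou's lemma gives
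$$\sum_k w_k\mathbf ED_k\le\Lambda. \tag{11}$$

Let $V_m$ be the square root of the Gram determinant of $e_1,\dots,e_m$. For $\eta<1$, the conditions $V_m<\eta$ and $\max_{1\le i\le m}|e_i|<M$ define an open set of arrays. By Lemma 4 its probability tends to zero, so it is null in the limit. Hence, almost surely, $V_m\ge1$ for every $m$.

*Step 2: innovations.* Let $a_i^{(j)}$ be the distance from $e_i$ to the span of $e_{i-1},\dots,e_{i-j}$. As $j\to\infty$, it decreases to the distance $a_i$ from $e_i$ to the closed span of all earlier vectors. Since $V_m=\prod_{i=1}^m a_i^{(i-1)}$, stationarity gives
$$\sum_{j=0}^{m-1}\mathbf E\ln a_0^{(j)}\ge0.$$
These logarithms are bounded above by the integrable variable $|e_0|$. Dividing by $m$ and using monotone convergence, we get $\mathbf E\ln a_0\ge0$. In particular $a_0>0$ almost surely. Because $\ln a\le a-1$, with equality only at $a=1$,
$$\mathbf Ea_0\ge1,\quad\text{with equality only if }a_0=1\text{ almost surely.} \tag{12}$$

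Let $a_iu_i$ be the component of $e_i$ orthogonal to all earlier vectors. The $u_i$ are orthonormal, $\langle e_i,u_i\rangle=a_i$, and $\langle e_i,u_j\rangle=0$ for $i<j$. The products $\langle e_i,u_j\rangle$ are limits of finite Gram–Schmidt expressions in the array. They are therefore measurable and jointly stationary.

*Step 3: averaging.* Define
$$b_l=\mathbf E\langle e_l,u_0\rangle,\qquad Y_k=\big(\langle e_0+\dots+e_{-k+1},\,u_{-l}\rangle\big)_{l\ge0}.$$
Then $b_l=0$ for $l<0$, and $b_0\ge1$ by (12). Bessel's inequality gives $\|Y_k\|\le D_k$, and stationarity gives $\mathbf EY_k=T_kb$. In particular $b=\mathbf EY_1$ is square-summable.

By homogeneity of $F_p$, Jensen's inequality and (11),
$$\rho(p)\le b_0\,\rho(p)\le F_p(b)\le\sum_kw_k\mathbf E\|Y_k\|\le\sum_kw_k\mathbf ED_k\le\Lambda. \tag{13}$$
This proves the first assertion.

*Step 4: equality.* Suppose $\Lambda=\rho(p)$, so that equality holds throughout (13). Then $b_0=1$, so $a_0=1$ almost surely. By uniqueness of the minimizer, $b=b^*$.

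Since $w_1>0$, we also have $\|\mathbf EY_1\|=\mathbf E\|Y_1\|=\mathbf E|e_0|$. The first equality makes $Y_1$ almost surely a nonnegative multiple of $b^*$. Its coordinate of index 0 is $a_0=1$, so $Y_1=b^*$. The second equality is the equality case of Bessel's inequality. By stationarity, almost surely,
$$e_i=\sum_{l\ge0}b_l^*\,u_{i-l}\qquad\text{for all }i. \tag{14}$$
Consequently $D_k=\|T_kb^*\|=\ell_k$ for every $k$.

Return now to the finite tours. Along our subsequence, $D_k\to\ell_k$ in probability. The whole weighted sum of means converges to $\sum w_k\ell_k$, so Fatou's lemma for the terms $k\ge2$ gives $\limsup\mathbf ED_1\le\ell_1$. Thus $\mathbf E|D_1-\ell_1|\to0$, and the variables $|e_0|$ are uniformly integrable. So are the variables $D_k\le|e_0|+\dots+|e_{-k+1}|$, for each $k$. This gives (10) along a further subsequence of every subsequence, and hence along the whole sequence. □

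### 5.3. Relation to re-optimization and to the TSP

**Theorem 8.** *As $d\to\infty$, uniformly for $0\le p\le1$,*
$$\frac{\gamma_d(p)}{\sqrt{d/(2\pi e)}}\to\rho(p)\qquad\text{and}\qquad\frac{\gamma_d(p)}{\beta_d}\to\rho(p).$$

**Proof.** Fix $p>0$. Apply Proposition 7 to optimal tours, with $n=n(d)$ so large that the error in (7) tends to zero. Together with Proposition 6, this gives $\gamma_d(p)/r_d\to\rho(p)$.

The same limit holds at $p=0$. The upper bound is (4), and the lower bound follows from $\gamma_d(0)\ge\gamma_d(p)$ and (5).

By Proposition 2, $\rho(p)$ is nonincreasing and $p\rho(p)$ is nondecreasing. So $\rho$ is continuous on $(0,1]$, and it is continuous at 0 by (5). Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly. Dividing by the case $p=1$ gives the second limit. □

In particular, for each fixed $p<1$, the analogue of the conjecture of [4] fails in all sufficiently large dimensions.

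**Theorem 9.** *Fix $0<p\le1$ and $k\ge1$. If $(x_1,\dots,x_n)$ is an optimal a priori tour of the sample, then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\ \mathbf E\,\frac1n\sum_{i=1}^n\left|\frac{|x_i-x_{i-k}|}{r_d}-\ell_k(p)\right|=0.$$

**Proof.** Suppose not. By (7) and Theorem 8, we could choose pairs $(d,n)$ tending to infinity along which the normalized cost tends to $\rho(p)$ and (10) fails. This contradicts Proposition 7. □

Pairwise distances determine a configuration up to congruence. So, in the limit, almost all stretches of a given number of customers have the same shape, which is described by (6) and (14). The case $k=1$ gives the length of the a priori tour before any customer is skipped, a quantity studied numerically in the plane in [7].

The experiments of [3, Section 7] suggested that shortest tours become poor a priori tours when $p$ is small. In high dimension the loss can be computed exactly.

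**Corollary.** *Let $\tau_1$ be a shortest tour of the whole sample, used as an a priori tour with fixed coverage probability $p>0$. Then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\left|\frac{\mathbf E\,E[L_{\tau_1}]}{\mathbf E\,E[L_{\tau_p}]}-\frac1{\rho(p)}\sum_{k\ge1}pq^{k-1}\sqrt k\right|=0.$$
*The limiting ratio is asymptotic to $\sqrt{\pi/(8p)}$ as $p\to0$.*

**Proof.** By Theorem 9 with coverage probability 1, the mean distance at lag $k$ in $\tau_1$, divided by $r_d$, tends to $\sqrt k$. The mean distance at lag $k$ is at most $k$ times that at lag 1, so we may pass to the limit in (2). The denominator is given by (7) and Theorem 8. Finally, $\sum_k pq^{k-1}\sqrt k\sim\Gamma(3/2)/\sqrt p$ and $\rho(p)\to\sqrt2$. □

## 6. Sorting heuristics in fixed dimension

We return to the unit cube and fix $d$. A *sorting rule* is a measurable map $f:[0,1]^d\to[0,1]$ that carries the uniform distribution to the uniform distribution. Points are visited in increasing order of $f$.

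Any measurable key whose level sets are null can be normalized in this way. The definition thus includes space-filling curves, strips, and angular sorting about a fixed center. Let $s_d(\nu)$ be the infimum, over sorting rules, of the mean tour length through a Poisson process of intensity $\nu$.

**Theorem 10.** *For every $d\ge2$,*
$$\lim_{\nu\to\infty}\frac{s_d(\nu)}{\nu^{1-1/d}}=\gamma_d(0)\ge\frac12\,\Gamma\Big(3+\frac1d\Big)\mu_d.$$
*In particular, in the plane,*
$$\frac8{3\pi}\le\lim_{p\to0}\gamma_2(p)\le0.9212.$$

**Proof.** *From rules to tours.* Apply a rule to a Poisson set of customers of intensity $\nu/p$. The present customers form a Poisson process of intensity $\nu$. Hence $\liminf s_d(\nu)/\nu^{1-1/d}\ge\gamma_d(p)$ for every $p>0$.

*From tours to rules.* Fix $0<\varepsilon<1$ and a positive integer $g$, and put
$$p=\varepsilon^d/g,\qquad m=\lceil\nu^{1/d}/\varepsilon\rceil,\qquad n=gm^d.$$
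Then $np\ge\nu$ and $np\sim\nu$. Divide the cube into $m^d$ equal subcubes, and each subcube into $g$ pieces of volume $1/n$.

Draw $n$ auxiliary uniform points and find their optimal tour $\tau_p$. In each subcube, pair pieces with auxiliary points until one kind runs out. The number of auxiliary points in a subcube has mean $g$ and variance at most $g$. So the unpaired pieces have mean total volume at most $g^{-1/2}$.

Our rule first visits the paired pieces, in the order of their partners in $\tau_p$. It then visits the remaining region in the order of Lemma 1(a), with parameter $\nu g^{-1/2}$. Ties are broken by the first coordinate.

Move each Poisson point in a paired piece to the partner of that piece. Each move changes the length by at most $2\sqrt d/m$. The pieces are occupied independently, each with probability at most $\nu/n\le p$. After the moves, the first part of the tour therefore has expected length at most $E[L_{\tau_p}]$.

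Joining the two parts costs at most $2\sqrt d$. Averaging over the auxiliary points gives
$$\limsup_{\nu\to\infty}\frac{s_d(\nu)}{\nu^{1-1/d}}\le\gamma_d(p)+2\sqrt d\,\varepsilon+2\sqrt d\,g^{-(d-1)/(2d)}.$$
Letting $\varepsilon\to0$ and $g\to\infty$ proves the equality.

*The lower bound.* Points $x,y$ of the process with $f(x)<f(y)$ are successive if no other key lies between theirs. The mean tour length is therefore at least
$$\nu^2\iint_{f(x)<f(y)}|x-y|\,e^{-\nu(f(y)-f(x))}\,dx\,dy.$$
For $0\le s\le t\le1$, direct integration gives
$$e^{-\nu(t-s)}\ge\nu^2\int_0^s\!\int_t^1e^{-\nu(z-u)}\,dz\,du.$$

Insert this and integrate first over $x$ and $y$. They range over $f^{-1}([u,z])$, a set of volume $z-u$. By Result 6, the mean length is at least
$$\frac{\mu_d}2\,\nu^4\int_0^1(1-t)\,t^{2+1/d}e^{-\nu t}\,dt\ \sim\ \frac{\mu_d}2\,\Gamma\Big(3+\frac1d\Big)\nu^{1-1/d}.$$
For $d=2$ the constant is
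$$\frac{64}{45\pi^{3/2}}\cdot\frac{15\sqrt\pi}8=\frac8{3\pi}.$$
The planar upper bound is (3). □

Since $\mu_d/r_d\to\sqrt2$, Theorem 8 shows that this lower bound is asymptotically exact as $d\to\infty$.

In the plane, for every sufficiently small fixed $p$, the strip order is asymptotically within 9% of the optimal a priori tour. Two further comparisons rest on the numerical values quoted in Section 2. For small $p$, the space-filling curve is within 13% of the optimum, and every a priori tour is at least 19% more expensive than re-optimization.

## 7. The random length model

Let the lengths $c(i,j)$ be independent and uniform on $(0,1)$, indexed either by unordered or by ordered pairs. Fix $0<p<1$, and put
$$\kappa=\sqrt{\frac{2\ln n}{\ln(1/q)}},\qquad K=\lfloor\kappa\rfloor-C.$$
Here $C=C(p)$ is a fixed integer with $\sum_{j\ge C-3}\exp(-q^{-j})\le\frac12$. We take $n$ so large that $K\ge2$ and $n>2K$.

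The following heuristic is in the spirit of the weighted nearest neighbor rules of [10]. It uses $O(n^2)$ arithmetic operations.

1. Label the customers $1,\dots,n$, and put $x_i=i$ for $i\le K$.
2. For $i=K+1,\dots,n$, let $x_i$ be the unused customer $x\equiv i\pmod K$ that minimizes $\sum_{k=1}^Kq^{k-1}c(x_{i-k},x)$.

**Theorem 11.** *Fix $0<p<1$. Let $\tau$ be either an optimal a priori tour or the tour produced by this heuristic. Then*
$$E[L_\tau]\ \sim\ \frac{p^2}{e}\sqrt{\frac{2\ln n}{q\ln(1/q)}}\;\,n\,\exp\!\Big(-\sqrt{2\ln(1/q)\ln n}\Big),$$
*in the sense that the ratio of the two sides tends to 1 in $L^1$.*

**Proof.** Since $n=q^{-\kappa^2/2}$, we have
$$t:=\frac Ke\,n^{-1/K}q^{(K-1)/2}=\frac Ke\,q^{\,\kappa-1/2+(K-\kappa)^2/(2K)}\sim\frac\kappa e\,q^{\,\kappa-1/2}. \tag{15}$$
The asserted expression is thus asymptotic to $np^2t$. Note that $t$ has order $Kq^K$ and that $nt=n^{1-o(1)}$.

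*Lower bound.* For a fixed tour, keep only the lags $k\le K$ in (2). This bounds $E[L_\tau]/p^2$ from below by a weighted sum of $nK$ independent uniform variables. The product of the weights is $q^{nK(K-1)/2}$. Comparison with the volume of a simplex gives
$$\mathbf P\big(E[L_\tau]\le np^2s\big)\le\frac{(ns)^{nK}}{(nK)!\;q^{nK(K-1)/2}}\le n^{-n}\Big(\frac st\Big)^{nK}.$$
There are at most $n^n$ tours. With probability tending to 1, all of them therefore cost more than $(1-\varepsilon)np^2t$, for any fixed $\varepsilon>0$.

*The score of one candidate.* Let $Z=\sum_{k=0}^{K-1}q^kU_k$, with the $U_k$ independent and uniform on $(0,1)$. We claim that
$$\mathbf P(Z\le s)\ge\frac{(s/t)^K}{2eKn}\qquad(0<s\le q^{-3}t). \tag{16}$$
Let $(y_0,\dots,y_{K-1})$ be uniform on the simplex $\{y\ge0,\ \sum y_k\le s\}$. Then
$$\mathbf P(Z\le s)=\frac{s^K}{K!\,q^{K(K-1)/2}}\;\mathbf P(y_k\le q^k\text{ for all }k).$$
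By (15),
$$\mathbf P(y_k>q^k)\le e^{-Kq^k/s}\le\exp(-q^{\,k+4-\kappa}).$$
The choice of $C$ makes the sum of these bounds at most $1/2$. Now $K!\le eK(K/e)^K$ gives (16).

*Upper bound.* The heuristic never examines an edge twice. Indeed, step $i$ examines the edges from $x_{i-K},\dots,x_{i-1}$ to an unused customer $x\equiv i\pmod K$. Edges at $x$ can have been examined before only at steps $i'\le i-K$. Those steps used customers in positions before $i-K$.

Conditional on the past, the scores at step $i$ are therefore independent copies of $Z$. If $j=n-i+1$ customers remain, there are $\lceil j/K\rceil$ candidates. Integrate the tail of the minimum score, using (16) and $Z\le1/p$. Its mean is at most
$$t\Big(\frac{2eK^2n}j\Big)^{1/K}+\frac1p\exp\Big(-\frac{j\,q^{-3K}}{2eK^2n}\Big).$$

For $j\ge nq^{2K}$, the second term is uniformly $o(t)$. The first terms sum to at most
$$\frac{nt\,(2eK^2)^{1/K}}{1-1/K}=(1+o(1))\,nt.$$

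The first $K$ positions, and the at most $nq^{2K}$ positions with smaller $j$, contribute at most $1/p$ each to $E[L_\tau]/p^2$. The lags greater than $K$ contribute at most $nq^K/p$ in all. These contributions are $o(nt)$.

The heuristic thus has mean cost at most $(1+o(1))np^2t$, and so does the optimal tour. Together with the lower bound in probability, this gives convergence in $L^1$ for both. □

In [3] one customer is always present. This changes each tour length by at most 2, so Theorem 11 applies to that model as well.

Result 4 shows a ratio of order $n$ between the nearest neighbor tour and re-optimization. By Theorem 11, every a priori tour loses a factor $n^{1-o(1)}$ against re-optimization. The loss due to the nearest neighbor rule itself is unbounded, but only of order $q^{-\kappa}/\kappa=n^{o(1)}$.

## 8. Concluding remarks

The two models give very different prices for fixing the order in advance. With independent lengths the price is almost linear in $n$. For uniform points in high dimension it stays below $\sqrt2+o(1)$ for all $p$. There the only constraint on the local shape of a tour is the volume condition of Section 4, and optimizing under that constraint leads to (1).

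We have not determined $\gamma_d(p)$ in any fixed dimension, and Theorem 8 gives no rate of convergence in $d$. In the plane, the limit as $p\to0$ is located only within the interval $[8/(3\pi),\,0.9212]$.

All our results assume a common coverage probability. Lemma 4 and Theorem 5 do not involve $p$, so they may also be useful for unequal probabilities and for other a priori problems. The averaging step in Proposition 7 does use the fact that the weight of a pair depends only on its lag.
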